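# A sharp convergence threshold for integrating inconsistent data by proportional fitting

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Vomlel's algorithm GEMA builds a joint distribution of finite-valued variables from inconsistent low-dimensional distributions. Each iteration averages I-projections and then performs one cycle of iterative proportional fitting. It is an instance of the ECM algorithm of Meng and Rubin for incomplete contingency tables. The values of its objective are known to converge. We show that its distributions need not, and we determine how much fitting restores convergence. If iteration $t$ performs $L_t$ cycles, with $L_t$ nondecreasing, then the distributions converge for every input if and only if $\sum_t 1/(tL_t)<\infty$. One input, with equal weights and the uniform start, defeats all the other nondecreasing schedules: the iterates circle forever along a closed curve of global minimizers. For arbitrary hierarchical log-linear models with missing values or latent variables, we prove convergence of the distributions under the stronger condition $\sum_t 1/(t\sqrt{L_t})<\infty$. This includes EM with an exact M-step.*

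KEYWORDS: *Knowledge integration, Inconsistent marginals, Iterative proportional fitting, EM and ECM algorithms, Convergence of iterates*

## 1. Introduction

Suppose that several sources supply distributions of small groups of finite-valued random variables. *Knowledge integration* asks for one joint distribution that represents them all. If they are marginals of a common distribution, the iterative proportional fitting procedure (IPFP) [DEM 40], started from the uniform distribution, converges to a solution [CSI 75]. Otherwise it oscillates. The oscillation has been described for two marginals [GIE 13] and for a family of $2\times2\times2$ tables [ASC 03].

Vomlel [VOM 04] proposed GEMA to remove the oscillation. He proved that the values of its objective, the I-aggregate, converge, and he characterized the limit distribution whenever there is one. His argument does not show that there is one.

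The same gap has a long history in statistics. The proof in [DEM 77] that generalized EM iterates converge was found to be incorrect [BOY 83, WU 83]. Boyles designed an update rule whose iterates approach a circle. For the ECM algorithm, Meng and Rubin [MEN 93] prove under regularity conditions that limit points are stationary. Convergence of the iterates is known for the saturated model, where no fitting is needed [CSI 84]; see [ZHA 22] for rates. General theorems based on the Łojasiewicz inequality [ABS 05, ATT 13] do not apply when the parameters escape to infinity. Log-linear parameters do so whenever a probability tends to zero.

We let iteration $t$ perform $L_t$ cycles of IPFP, where $L_1\le L_2\le\dots$, so that GEMA is the case $L_t=1$. Our main result (Corollary 19) is that the distributions converge for every input if and only if

$$\sum_{t=1}^\infty \frac1{t\,L_t}<\infty. \qquad [1]$$

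Thus GEMA and ECM can fail to converge. No fixed number of cycles repairs them, and neither does $L_t=\lceil\log(t+1)\rceil$. On the other hand, $L_t=\lceil\log^{a}(t+1)\rceil$ repairs GEMA for every $a>1$. The following classical example (see, e.g., [BRO 16]) suggests where [1] comes from.

EXAMPLE 1. — Let $R$ be a distribution of two binary variables whose only zero is $R(1,1)$. Fit its two marginals alternately to $(\frac12,\frac12)$. Each step after the first replaces $\varepsilon=R(0,0)$ by $\varepsilon/(1+2\varepsilon)$. After $n$ cycles there is therefore an unwanted mass of order $1/n$, and a fitting error of the same order.

After $t$ iterations such an error has order $1/(L_1+\dots+L_t)$. We will show that these errors can be made to drive a rotation, and that no input can do worse.

We write $\mathbb X$ for the set of joint values and $Q^A$ for the marginal of $Q$ on a set $A$ of variables. A *cell* of $A$ is a set $\{x\in\mathbb X: x^A=e\}$. The symbol $|\cdot|$ denotes the $\ell^1$ norm, $\|\cdot\|$ the Euclidean norm, and $I(P\parallel Q)=\sum_xP(x)\log(P(x)/Q(x))$ the I-divergence. Sums without an index run over $x$.

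Section 2 defines the algorithm. Section 3 estimates the decrease of the objective and proves convergence for general log-linear models under a condition stronger than [1]. Section 4 shows that [1] is sufficient for knowledge integration, and Section 5 that it is necessary. The proofs are collected in the appendix.

## 2. Minimization of the I-aggregate with several cycles of IPFP

Let $P_1,\dots,P_m$ be distributions on sets of variables $F_1,\dots,F_m$, with nonnegative weights $w_i$ of sum one.

DEFINITION 2. — *The I-aggregate [VOM 04] is $\psi(Q)=\sum_i w_i\, I(P_i\parallel Q^{F_i})$. A cell $B=\{x:x^{F_i}=e\}$ is observed if $p_B=w_iP_i(e)>0$. For $\psi(Q)<\infty$ we put*

$$g_Q(x)=\sum_{B\ni x}\frac{p_B}{Q(B)},\qquad \widetilde Q=g_Q\cdot Q,$$

*where $B$ runs over the observed cells of all input distributions.*

We have $\psi(Q)=\text{const}-\sum_Bp_B\log Q(B)$, so $\psi$ is convex with gradient $-g_Q$. On a sublevel set of $\psi$ the probabilities of observed cells are bounded away from zero, and $g_Q$ is bounded. The distribution $\widetilde Q$ is the weighted average of the I-projections of $Q$ to the input marginals.

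Let $\mathcal E=(E_1,\dots,E_k)$ be the sets of variables to be fitted. In knowledge integration $m=k$ and $F_j=E_j$. More generally, we call the input *covered* if every $F_i$ is contained in some $E_j$. We put $|Q-R|_{\mathcal E}=\sum_j|Q^{E_j}-R^{E_j}|$.

DEFINITION 3. — *A schedule is a nondecreasing sequence $L_1,L_2,\dots$ in $\{1,2,\dots,\infty\}$. For an initial distribution $Q_0$ with $\psi(Q_0)<\infty$, the algorithm is:*

for $t=1,2,\dots$
  $R_0=Q_{t-1}$;
  for $n=1,\dots,kL_t$, with $j\equiv n \pmod k$
    $R_n=R_{n-1}\cdot \widetilde Q_{t-1}^{E_j}\big/R_{n-1}^{E_j}$;
  $Q_t=R_{kL_t}$.

*Here $0/0=0$. Steps $(l-1)k+1,\dots,lk$ form cycle $l$, and $\widetilde Q_{t-1}$ is its target. If $L_t=\infty$, then $Q_t=\lim_nR_n$, which exists by [CSI 75].*

REMARK 4. — Suppose that a fraction $w_i$ of the records in a data set show exactly the variables $F_i$, with empirical distribution $P_i$. Then $\psi$ is the negative mean log-likelihood, up to a constant. For the log-linear model generated by $\mathcal E$, the schedule $L_t=\infty$ is the EM algorithm [FUC 82, LAU 95]. The schedule $L_t=1$ is ECM [MEN 93].

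Put $\Delta_t=\psi(Q_{t-1})-\psi(Q_t)$. The *energy* of a set of steps is the sum of $\|\sqrt{R_n}-\sqrt{R_{n-1}}\|^2$ over those steps. Part (a) of the next lemma is essentially the descent argument of [VOM 04].

LEMMA 5. — *(a) The total energy of iteration $t$ is at most $\Delta_t$.*

*(b) If a cycle of iteration $t$ has energy $e$, then every distribution $R$ in this cycle, including the starting one, satisfies $|R-\widetilde Q_{t-1}|_{\mathcal E}\le2k^{3/2}\sqrt e$.*

## 3. Decrease of the I-aggregate

In this section the input need not be covered. Fix a run of the algorithm. If some $\Delta_t$ is zero, then the run is constant from then on, by Lemma 5. We therefore assume that all $\Delta_t>0$, and put

$$\gamma_t=\psi(Q_t)-\lim_{\tau\to\infty}\psi(Q_\tau)>0 .$$

The letters $c,C$ denote positive constants that may depend on the run but not on $t$.

A step never enlarges the support. Hence, from some $Q_{t_0}$ on, all computed distributions have the same support $\Omega$. Let $\mathcal H$ be the space of functions on $\Omega$ of the form $\sum_jh_j(x^{E_j})$. All these distributions belong to

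$$\mathcal M=\{Q:\ \operatorname{supp}Q=\Omega,\ \log(Q/Q_{t_0})\in\mathcal H\}.$$

On $\mathcal M$ the marginals control the distribution, uniformly up to the boundary. The proof uses a sign argument familiar from the theory of scaled projections [STE 89].

LEMMA 6. — *For all $Q,R$ in the closure of $\mathcal M$ we have $|Q-R|\le C\,|Q-R|_{\mathcal E}$.*

The next lemma expresses what additional cycles gain.

LEMMA 7. — *Let $t>t_0$, $Q=Q_{t-1}$ and $h\in\mathcal H$. For every integer $N$ with $1\le N\le L_t$,*

$$\Big|\sum(\widetilde Q-Q)h\Big|\le C\max|h|\,\Big(\sqrt{\Delta_t/N}+N\Delta_t\Big)+C\sqrt{N\Delta_t\sum Qh^2}.$$

To use it, we need a direction of descent that is bounded everywhere and small in mean square. We obtain one from resolution of singularities.

LEMMA 8. — *There is $\kappa\in(0,\frac12]$ such that for all large $t$ some $h\in\mathcal H$ satisfies*

$$\max|h|\le C,\qquad \sum Q_th^2\le C\gamma_t^{2\kappa},\qquad \Big|\sum(\widetilde Q_t-Q_t)h\Big|\ge\gamma_t/2 .$$

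The exponent $\kappa$ may be replaced by any smaller positive number. Put $\Lambda_t=\min\{L_t,t^\kappa\}$.

LEMMA 9. — *For all large $t$ and $n$,*

$$\Delta_t\le \frac Ct\qquad\text{and}\qquad\sum_{2n<t\le4n}\sqrt{\Delta_t}\le \frac{C}{\sqrt{\Lambda_n}}.$$

This already gives a convergence theorem with no assumption of identifiability, positivity or isolated stationary points.

THEOREM 10. — *Let the schedule satisfy $\sum_t1/(t\sqrt{L_t})<\infty$. For every input, covered or not, and every $Q_0$ with $\psi(Q_0)<\infty$, we have $\sum_t|Q_t-Q_{t-1}|<\infty$. In particular, the distributions computed by the exact EM algorithm converge for every hierarchical log-linear model and every pattern of missing values.*

## 4. The last cycle of IPFP

Theorem 10 asks for a little more than $\log^2t$ cycles. To reach [1], we show that $Q_t$ differs from $\widetilde Q_{t-1}$ by a summable error. Among $L$ cycles, some cycle has at most $1/L$ of the total energy. The algorithm returns the result of the last cycle, however, so we need a comparable bound for that one.

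We first treat orthogonal projections. The proof starts from an inequality of Sakai [SAK 95], which we prove in the affine form that we need. Related estimates for linear subspaces, in terms of the norm of the starting point, are in [BAD 16, REI 23].

LEMMA 11. — *Let $y_0,y_1,\dots$ be obtained by projecting cyclically onto $k$ nonempty affine subspaces of a Euclidean space. The subspaces need not intersect. Let $e_l$ be the sum of $\|y_n-y_{n-1}\|^2$ over cycle $l$. Then*

$$e_N\le \frac{C_k}{N}\,(e_1+\dots+e_N)\qquad\text{for all }N\ge1,$$

*where $C_k$ depends only on $k$.*

IPFP cannot be linearized on cells of very small probability. We separate these cells from the others at a gap in the sizes of the probabilities.

LEMMA 12. — *Let $\beta=1/(5|\mathbb X|+5)$. Suppose that $L<\infty$ cycles of IPFP with target $\widetilde Q$ have total energy at most $\Delta\in(0,1]$. Then their result $R$ satisfies*

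$$|R-\widetilde Q|_{\mathcal E}\le C\sqrt{\Delta/N},\qquad N=\min\{L,\lfloor\Delta^{-\beta}\rfloor\},$$

*where $C$ depends only on $|\mathbb X|$ and $k$.*

For a covered input, $g_Q$ belongs to $\mathcal H$, so $\widetilde Q$ lies in $\mathcal M$ up to a second-order error. We can then use the monotonicity of the map $Q\mapsto\widetilde Q$ found by Csiszár and Tusnády [CSI 84].

THEOREM 13. — *Let the schedule satisfy [1]. For every covered input and every $Q_0$ with $\psi(Q_0)<\infty$, the sequence $Q_t$ converges.*

REMARK 14. — By Lemmas 5 and 6, the intermediate distributions of a late iteration $t$ are within $C\sqrt{\Delta_t}$ of $Q_t$. In Theorems 10 and 13 they therefore converge to the same limit. By Lemma 5(b), this limit is a fixed point of the algorithm.

## 5. An input set on which GEMA does not converge

It is convenient to build the example on a finite vector space $G$ over $\mathbb F_2$. Let $K_1,\dots,K_k$ be subspaces, and let the cosets of $K_j$ play the role of the cells of $E_j=F_j$. Definitions 2 and 3 make sense unchanged. Such a *coset problem* is an ordinary knowledge integration problem in disguise.

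LEMMA 15. — *Consider a coset problem with nonnegative weights, in which $K_1,\dots,K_k$ span $G$ and $k\ge2$. There are an input set of $k$ distributions on $1+\sum_j\dim K_j$ binary variables, with $F_j=E_j$ and weights $1/k$, and an injective affine map $\iota$ with the following properties.*

*(a) For every schedule, if $Q_t$ is the run on $G$ from the uniform distribution, then $\iota(Q_t)$, $t\ge1$, is the run for this input set from the uniform distribution.*

*(b) If $g_Q\le1$ on $G$, then $\iota(Q)$ is a global minimizer of the I-aggregate.*

DEFINITION 16. — *Let $G$ have the basis*

$$u_1,u_2,u_3,\ v,\ d,\ a_1,a_2,\ b_1,b_2,\ z_1,z_2,\ q_1,q_2 .$$

*Fix $0<\delta\le1$ and measure all probabilities in units of $1/(26+2\delta)$. The observed cells are the thirteen disjoint pairs in Table 1, and $S$ is their union. The subspaces $K_1,\dots,K_{11}$ are given in Table 2.*

**Table 1.** *The observed pairs, and the distribution $\nu_s$ for $s=(s_1,s_2)\in(0,3)^2$*

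| Pair $B$ | $p_B$ | Values of $\nu_s$ |
|---|---|---|
| $\{u_1,u_1+u_2\}$, $\{u_2,u_2+u_3\}$, $\{u_3,u_3+u_1\}$ | $2$ | $1,\ 1$ |
| $\{v,v+u_1\}$ | $2$ | $1,\ 1$ |
| $\{y,y+v\}$ for $y=a_1,a_2,b_1,b_2,z_1,z_2$ | $2$ | $1,\ 1$ |
| $\{d,d+v\}$ | $2\delta$ | $\delta,\ \delta$ |
| $\{q_i,q_i+u_1\}$ for $i=1,2$ | $3$ | $s_i,\ 3-s_i$ |

**Table 2.** *The eleven steps of a cycle*

| $j$ | Basis of $K_j$ | Purpose |
|---|---|---|
| 1, 2, 3, 4 | $u_1$; $u_2$; $u_3$; $v$, respectively | carry the input |
| 5, 6 | $q_1$; $d$, respectively |erase earlier fitting errors |
| 7 | $a_1,\ a_2,\ b_1,\ b_2$ | create equal small errors |
| 8 | $d,\ a_1+q_1,\ a_2+q_2,\ b_1+z_1,\ b_2+z_2$ | make them depend on $s$ |
| 9 | $d,\ a_1+b_1,\ a_2+b_2$ | take differences |
| 10 | $d,\ a_2+q_1,\ b_1+q_2$ | feed them back with opposite signs |
| 11 | $u_1,\ u_2,\ u_3$ | remove the side effects |

Each observed pair is a coset of exactly one of $K_1,\dots,K_4$. The numbers $p_B$ thus determine $w_j$ and $P_j$ for $j\le4$. The other weights are zero, and the other $P_j$ are uniform. Lemma 15 will make all weights equal.

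Because the pairs are disjoint, $\widetilde Q=\sum_Bp_B\,Q(\cdot\mid B)$. For uniform $Q_0$ this gives $\widetilde Q_0=\nu_{(3/2,3/2)}$. The point $0$ lies outside $S$, but in every step it shares a cell with a point of $S$. Its mass therefore decays slowly, as in Example 1.

LEMMA 17. — *Perform one cycle with target $\nu_s$, starting from any distribution that is positive on $S\cup\{0\}$. Let $\varepsilon$ be the mass of $0$ after step 6. Then $0<\varepsilon<\delta$. The result $R$ has support $S\cup\{0\}$ and satisfies $|R-\nu_s|=O(\varepsilon)$ and $\widetilde R=\nu_{s'}$, where*

$$s'=s+\varepsilon\,U(s)+O(\varepsilon^2),\qquad U(s)=\frac{\big(s_1(3-s_1)(s_2-1),\ -s_2(3-s_2)(s_1-1)\big)}{48(1+s_1)(1+s_2)} .$$

*The implied constants are absolute.*

The earlier cycles of an iteration thus influence $s'$ only through the size of $\varepsilon$. Up to a change of time, $U$ is the replicator field of a two-player zero-sum game [HOF 98]. It preserves the function

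$$H(s)=s_1(3-s_1)^2\,s_2(3-s_2)^2 ,$$

whose level sets are closed curves around $(1,1)$.

THEOREM 18. — *There is an input set of eleven distributions on 25 binary variables, with $F_j=E_j$, rational entries and equal weights, that has the following property. For every schedule violating [1], the run from the uniform distribution does not converge. The limit points of $(Q_t)$ form a simple closed curve, and each of them is a global minimizer of the I-aggregate.*

Theorems 13 and 18 give the main result.

COROLLARY 19. — *A nondecreasing schedule makes $(Q_t)$ converge for every knowledge integration problem on finite-valued variables if and only if $\sum_t1/(tL_t)<\infty$. This holds whether the start is required to be uniform or is any distribution with finite I-aggregate.*

## 6. Conclusions

Replacing the M-step by one cycle of IPFP preserves the decrease of the objective, but it can destroy the convergence of the distributions. For knowledge integration, the price of convergence is exactly condition [1]. Thus $T$ iterations can be performed with $O(T\log^aT)$ cycles for any $a>1$, and every cycle can use the junction tree implementation described in [VOM 04].

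Two limitations remain. Theorems 10 and 13 assert convergence to a fixed point, and we do not claim that it is a global minimizer. For inputs that are not covered, [1] is necessary for a general guarantee, but we have proved sufficiency only for $\sum_t1/(t\sqrt{L_t})<\infty$. The exact condition for that wider class is open.

## A. Proofs

PROOF OF LEMMA 5. — Write $Q=Q_{t-1}$. By induction, $R_n(x)>0$ whenever $\widetilde Q(x)>0$, so every step is well defined. The ratio $R_n/R_{n-1}$ depends only on $x^{E_j}$, and $R_n^{E_j}=\widetilde Q^{E_j}$. Hence

$$\sum\widetilde Q\log\frac{R_n}{R_{n-1}}=I(R_n\parallel R_{n-1})\ge\|\sqrt{R_n}-\sqrt{R_{n-1}}\|^2,$$

where we used $\log r\ge2(1-r^{-1/2})$. Jensen's inequality in each observed cell gives

$$\psi(Q)-\psi(R_n)=\sum_Bp_B\log\frac{R_n(B)}{Q(B)}\ge\sum\widetilde Q\log\frac{R_n}{Q}.$$

These two inequalities prove (a). For $L_t=\infty$ we pass to the limit, since $\psi$ is continuous on its compact sublevel sets.

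For (b), note that $|R-R'|\le2\|\sqrt R-\sqrt{R'}\|$. Any two distributions of the cycle therefore differ by at most $2\sqrt{ke}$. Each of the $k$ target marginals is attained by one of them. ■

PROOF OF LEMMA 6. — By continuity it suffices to treat $\mathcal M$. If the claim fails, there are $Q^{(n)}\ne R^{(n)}$ in $\mathcal M$ such that $(Q^{(n)}-R^{(n)})/|Q^{(n)}-R^{(n)}|$ converges to a vector $y\neq0$ whose marginals on all $E_j$ vanish. Then $y$ is orthogonal to $\mathcal H$, so $\sum y\log(Q^{(n)}/R^{(n)})=0$. For large $n$, however, every term with $y(x)\ne0$ is positive. ■

PROOF OF LEMMA 7. — One of the first $N$ cycles has energy at most $\Delta_t/N$. Let $R$ be its result. As $\mathcal H$ has finite dimension, we can write $h=\sum_jh_j$ with $\max|h_j|\le C\max|h|$. Lemma 5(b) gives

$$\Big|\sum(\widetilde Q-R)h\Big|\le C\max|h|\sqrt{\Delta_t/N}.$$

The vector $z=\sqrt R-\sqrt Q$ is a sum of at most $kN$ increments, so $\|z\|^2\le kN\Delta_t$. Since $R-Q=2\sqrt Q\,z+z^2$,

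$$\Big|\sum(R-Q)h\Big|\le2\|z\|\sqrt{\sum Qh^2}+\max|h|\,\|z\|^2 .$$

Adding the two bounds proves the lemma. ■

PROOF OF LEMMA 8. — We use two results of Hironaka, in the form of [BIE 88, Theorem 0.1 and Corollary 4.9].

1. A compact subanalytic set is the image of a compact real analytic manifold under an analytic map.
2. Let $f$ be analytic on such a manifold and not identically zero on any component. After composition with a surjective analytic map from another compact analytic manifold, $f$ is locally a monomial in the coordinates times a nowhere vanishing analytic function.

The orthogonal complement of $\mathcal H$ has an integer basis. Thus $\mathcal M$ is defined among positive distributions on $\Omega$ by binomial equations. It is semialgebraic, and it contains every point of its closure that has support $\Omega$.

Choose $c_0>0$ with $Q_t(B)\ge c_0$ for all $t$ and all observed $B$. The set

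$$\mathcal K=\{Q\in\overline{\mathcal M}:\ Q(B)\ge c_0\text{ for all observed }B\}$$

is compact and semialgebraic, and $\psi$ is analytic near it. By the first result, $\mathcal K$ is the image of an analytic map $\Phi=(\Phi_x)_{x\in\Omega}$.

Let $\psi_\infty=\lim\psi(Q_t)$ and $f=(\psi\circ\Phi-\psi_\infty)\prod_x\Phi_x$. Discard the components on which $f$ vanishes identically; they contain no preimage of any $Q_t$ with $t\ge t_0$. Apply the second result, and keep the name $\Phi$ for the composed map. By unique factorization of analytic germs, each factor of $f$ is locally a monomial times a unit. We obtain a cover by finitely many charts, with coordinates $|\xi_l|\le1$, in which

$$\psi\circ\Phi-\psi_\infty=\xi^{\alpha}\,\varphi(\xi),\qquad\Phi_x=\xi^{\alpha(x)}\,\varphi_x(\xi).$$

Taking the charts relatively compact in larger ones, we may assume that $\log|\varphi|$, $\log|\varphi_x|$ and their first derivatives are bounded.

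Let $\Phi(\xi)=Q_t$ with $t$ large. Since $\gamma_t$ is small, $\alpha\ne0$, and there is an index $l$ with $\alpha_l\ge1$ and $|\xi_l|\le C\gamma_t^{1/|\alpha|}$. Put

$$h(x)=\xi_l\,\partial_l\log\Phi_x(\xi)=\alpha_l(x)+O(|\xi_l|).$$

Near $\xi$ the map $\Phi$ takes values in $\mathcal M$, so $h\in\mathcal H$. The function $h$ is bounded, and $\sum Q_th=0$.

If $\alpha_l(x)\ge1$, then $Q_t(x)\le C|\xi_l|$. Otherwise $h(x)=O(|\xi_l|)$. Hence $\sum Q_th^2\le C|\xi_l|$. Finally, since $\nabla\psi=-g_Q$,

$$-\sum(\widetilde Q_t-Q_t)h=\xi_l\,\partial_l(\psi\circ\Phi)=\gamma_t\,\big(\alpha_l+O(|\xi_l|)\big)\ge\gamma_t/2 .$$

Take $\kappa=1/(2\max|\alpha|)$, with the maximum over the charts. ■

PROOF OF LEMMA 9. — Let $t$ be large, $\gamma=\gamma_{t-1}\le1$ and $N=\min\{L_t,\lfloor\gamma^{-\kappa}\rfloor\}$. Insert the function from Lemma 8 into Lemma 7. Since $\gamma^\kappa\le1/N$, we get

$$\gamma\le C\sqrt{\Delta_t/N}+CN\Delta_t .$$

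As $N^2\gamma\le1$, this implies $\Delta_t\ge c\min\{N\gamma^2,\gamma/N\}=cN\gamma^2$. Therefore

$$\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\ge\frac{\Delta_t}{\gamma^2}\ge cN . \qquad [2]$$

Using only $N\ge1$, we obtain $\Delta_t\le\gamma_{t-1}\le C/t$. This in turn gives $N\ge c\Lambda_t$.

The sequence $\Lambda_t$ is nondecreasing, so summing [2] over $n<t\le2n$ yields $\gamma_{2n}\le C/(n\Lambda_n)$. By the Cauchy–Schwarz inequality,

$$\sum_{2n<t\le4n}\sqrt{\Delta_t}\le\sqrt{2n\gamma_{2n}}\le C/\sqrt{\Lambda_n}. \qquad ■$$

PROOF OF THEOREM 10. — By Lemma 5, both $Q_{t-1}$ and $Q_t$ are within $C\sqrt{\Delta_t}$ of $\widetilde Q_{t-1}$ in $|\cdot|_{\mathcal E}$. Lemma 6 gives $|Q_t-Q_{t-1}|\le C\sqrt{\Delta_t}$ for $t>t_0$. By Lemma 9 it suffices that $\sum_i\Lambda_{2^i}^{-1/2}<\infty$. We have

$$\Lambda_{2^i}^{-1/2}\le L_{2^i}^{-1/2}+2^{-i\kappa/2},$$

and $\sum_iL_{2^i}^{-1/2}<\infty$ by the hypothesis and Cauchy's condensation test. ■

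PROOF OF LEMMA 11. — Put $\sigma_n=y_n-y_{n-1}$. We first prove Sakai's inequality

$$\|y_n-y_m\|^2\le K\sum_{m<i\le n}\|\sigma_i\|^2,\qquad K=6k^2. \qquad [3]$$

For positive $i\equiv i'\pmod k$, the vector $\sigma_i$ is orthogonal to $y_{i'}-y_i$. If $n-m\ge2k$, choose $n'\in(n-k,n]$ with $n'\equiv m+1$, and $m'\in(m,m+k]$ with $m'\equiv n$. Then

$$\begin{aligned}\|y_n-y_m\|^2&=\|y_n-y_{m+1}\|^2+\|\sigma_{m+1}\|^2+2\langle\sigma_{m+1},y_n-y_{n'}\rangle,\\ \|y_n-y_{m+1}\|^2&=\|y_{n-1}-y_{m+1}\|^2-\|\sigma_n\|^2+2\langle\sigma_n,y_{m'}-y_{m+1}\rangle .\end{aligned}$$

Replacing $(m,n)$ by $(m+1,n-1)$ thus costs at most $2k$ times the sum of $\|\sigma_i\|^2$ over the first $k$ and last $k$ indices of $(m,n]$. Repeat until fewer than $2k$ steps remain, and bound the remainder by Cauchy–Schwarz. Each index is charged at most $2k$ times during the repetition. The total coefficient is at most $4k^2+2k$, which proves [3].

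Next put $D_l=y_{lk}-y_{(l-1)k}$ and $e=e_1+\dots+e_N$. The differences $y_{n+k}-y_n$ arise by cyclic projection onto the parallel linear subspaces, with steps $\sigma_{n+k}-\sigma_n$. Pythagoras' theorem and [3] give, for $l\le p$,

$$\sum_{(l-1)k<n\le(p-1)k}\|\sigma_{n+k}-\sigma_n\|^2=\|D_l\|^2-\|D_p\|^2\ge\frac{\|D_l-D_p\|^2}{K}. \qquad [4]$$

Choose $\rho\in(0,1)$ with $K((1-\rho)^{-2}-1)\le\frac14$. Let $p$ maximize $p\|D_p\|$ over $1\le p\le N$. For $(1-\rho)p\le l\le p$ we have $\|D_l\|\le\|D_p\|/(1-\rho)$, so [4] gives $\|D_l-D_p\|\le\|D_p\|/2$.

There are at least $\rho p$ such integers $l$. The sum of the corresponding $D_l$ has norm at least $\rho p\|D_p\|/2$, and at most $\sqrt{Ke}$ by [3]. Hence

$$\|D_l\|\le C_k\sqrt e/l\qquad\text{for all }l\le N.$$

Finally, choose $l\in[N/2,N]$ with $e_l\le2e/N$. Regard the $k$ steps of cycle $i$ as a single vector, of norm $\sqrt{e_i}$. The triangle inequality, Cauchy–Schwarz and the equality in [4] give

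$$\sqrt{e_N}\le\sqrt{e_l}+\sqrt N\,\|D_l\|\le C_k'\sqrt{e/N}. \qquad ■$$

PROOF OF LEMMA 12. — Constants in this proof depend only on $|\mathbb X|$ and $k$. If $\Delta$ is bounded below, then $N$ is bounded and Lemma 5(b) applies. So assume that $\Delta$ is small. Keep only the last $N$ cycles, and denote their distributions by $R_0,\dots,R_{kN}$.

Put $\eta=\Delta^{1/(2|\mathbb X|+2)}$, so that $N^{5/2}\eta\le1$. One of the intervals $(\eta^{2i+2},\eta^{2i}]$, $i=0,\dots,|\mathbb X|$, contains no value of $R_0$. Let $\mu$ be its right endpoint. Call $x$ *heavy* if $R_0(x)>\mu$ and *light* otherwise. For light $x$, and with $z_n=\sqrt{R_n}-\sqrt{R_0}$, we have

$$\sqrt{R_0(x)}\le\eta\sqrt\mu,\qquad\sqrt\Delta\le\eta\sqrt\mu,\qquad\|z_n\|\le\sqrt{kN\Delta}. \qquad [5]$$

Consider a step $n$ that fits $E_j$, and a cell $B$ of $E_j$ containing a heavy point. Let $b$ and $z$ be the restrictions to $B$ of $\sqrt{R_0}$ and $z_{n-1}$. Let $u_B$ be the unit vector in the direction of the heavy part of $b$. For small $\Delta$, [5] shows that $b+z\ne0$. The step adds to $z$ the vector

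$$\Big(\sqrt{\widetilde Q(B)}-\|b+z\|\Big)\frac{b+z}{\|b+z\|},$$

whose norm is at most $\sqrt\Delta$. By [5],

$$\Big\|\frac b{\|b\|}-u_B\Big\|\le C\eta,\qquad\Big\|\frac{b+z}{\|b+z\|}-u_B\Big\|\le C\sqrt N\,\eta .$$

Also $0\le\|b+z\|-\|b\|-\langle z,b\rangle/\|b\|\le\|z\|^2/(2\|b\|)$, so

$$\|b+z\|=\|b\|+\langle z,u_B\rangle+O(N\eta\sqrt\Delta).$$

The added vector is therefore

$$\big(\tau_B-\langle z,u_B\rangle\big)u_B+O(N\eta\sqrt\Delta),\qquad\tau_B=\sqrt{\widetilde Q(B)}-\|b\| .$$

For fixed $j$ the vectors $u_B$ are orthonormal. Up to an error $O(N\eta\sqrt\Delta)$, the step thus acts on the heavy coordinates as the orthogonal projection onto the fixed affine subspace

$$A_j=\{y:\langle y,u_B\rangle=\tau_B\text{ for all such cells }B\}.$$

Let $y_n$ be the exact orbit of these projections, with $y_0=0$. Projections are nonexpansive, so for $n\le kN$ the vector $y_n$ differs from the heavy part of $z_n$ by at most

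$$CN^2\eta\sqrt\Delta\le C\sqrt{\Delta/N}.$$

Consequently $\sum_{n\le kN}\|y_n-y_{n-1}\|^2\le C\Delta$. By Lemma 11, the steps of $y_n$ in the last cycle have norm at most $C\sqrt{\Delta/N}$. The same then holds for the heavy part of $\sqrt{R_n}-\sqrt{R_{n-1}}$.

At a light point, [5] gives $\sqrt{R_n(x)}\le C\sqrt N\eta$ for all $n$, and hence

$$|R_n(x)-R_{n-1}(x)|\le C\sqrt N\eta\sqrt\Delta\le C\sqrt{\Delta/N}.$$

Thus $|R_n-R_{n-1}|\le C\sqrt{\Delta/N}$ throughout the last cycle. Every target marginal is attained during this cycle, and the lemma follows. ■

PROOF OF THEOREM 13. — By Theorem 10 we may assume that all $L_t$ are finite. We may also take $\kappa\le\beta$. For large $t$ put

$$Q=Q_{t-1},\qquad g=g_Q,\qquad V_t=\sum Q(g-1)^2,\qquad N=\min\{L_t,\lfloor\Delta_t^{-\beta}\rfloor\}.$$

By Lemma 9, $N\ge c\Lambda_t$. The function $g$ is uniformly bounded, and it belongs to $\mathcal H$ because the input is covered.

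Lemma 7 with $h=g-1$ gives

$$V_t\le C\sqrt{\Delta_t/N}+CN\Delta_t+C\sqrt{N\Delta_tV_t}.$$

The last term is at most $V_t/2+CN\Delta_t$, and $N^3\Delta_t\le1$. Hence $V_t\le C\sqrt{\Delta_t/N}$.

Let $Q^\circ\in\mathcal M$ be the normalization of $Qe^{g-1}$. Since $0\le e^{g-1}-g\le C(g-1)^2$, we have $|Q^\circ-\widetilde Q|\le CV_t$. Apply Lemma 6 to $Q_t$ and $Q^\circ$, and then Lemma 12. This gives

$$r_t:=|Q_t-\widetilde Q_{t-1}|\le C\,|Q_t-\widetilde Q_{t-1}|_{\mathcal E}+CV_t\le C\sqrt{\Delta_t/\Lambda_t}.$$

By Lemma 9, $\sum_{2n<t\le4n}r_t\le C/\Lambda_n$. Condition [1] and the condensation test give $\sum_i1/\Lambda_{2^i}<\infty$. Therefore $\sum_tr_t<\infty$.

Let $Q^\star$ be a limit point of $(Q_t)$. Since $V_t\to0$, we have $g_{Q^\star}=1$ on the support of $Q^\star$. For $x$ in this support, the numbers $p_B/Q^\star(B)$ with $B\ni x$ sum to one. Jensen's inequality gives

$$\log g_Q(x)\ge\sum_{B\ni x}\frac{p_B}{Q^\star(B)}\log\frac{Q^\star(B)}{Q(B)}.$$

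Summing against $Q^\star$, we obtain

$$I(Q^\star\parallel Q)-I(Q^\star\parallel\widetilde Q)=\sum Q^\star\log g_Q\ge\psi(Q)-\psi(Q^\star)\ge0 .$$

Distributions $R$ with $I(Q^\star\parallel R)\le1$ are uniformly bounded below on the support of $Q^\star$. So for large $t$, whenever $I(Q^\star\parallel Q_{t-1})\le1$,

$$I(Q^\star\parallel Q_t)\le I(Q^\star\parallel Q_{t-1})+Cr_t .$$

Given $\eta\in(0,\frac12)$, choose a large $T$ with $I(Q^\star\parallel Q_T)\le\eta$ and $C\sum_{t>T}r_t\le\eta$. By induction, $I(Q^\star\parallel Q_t)\le2\eta$ for all $t\ge T$. Hence $Q_t\to Q^\star$. ■

PROOF OF LEMMA 15. — Take variables $X_j$ with values in $K_j$, each a block of $\dim K_j$ binary variables. Let $E_j$ consist of all blocks except the $j$th. The map $\theta(x)=x_1+\dots+x_k$ is onto $G$, with fibres of a common size $n_0$.

Lift a distribution $R$ on $G$ to $x\mapsto R(\theta(x))/n_0$. The $E_j$-marginal of the lift is $R(\theta(x)+K_j)/n_0$. Lift the input distributions by this same formula. All ratios in Definitions 2 and 3 are unchanged, so lifting commutes with the algorithm. It also preserves uniformity.

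To equalize the weights, add a binary variable $W$ to every $E_j$. Let the new $j$th input be $w_jP_j$ on $\{W=0\}$, and $1-w_j$ times the uniform distribution on $\{W=1\}$. Give it weight $1/k$.

Both the operation $Q\mapsto\widetilde Q$ and the fitting steps act separately on the two halves. Their results do not depend on the current total masses of the halves. On $\{W=0\}$ they reproduce the previous run, multiplied by $1/k$. On $\{W=1\}$ they give the uniform distribution, multiplied by $1-1/k$. This defines $\iota$ and proves (a).

The function $g_{\iota(Q)}$ equals $g_Q\circ\theta$ on the first half and $1$ on the second. If it is at most one, convexity gives

$$\psi(R)-\psi(\iota(Q))\ge1-\sum R\,g_{\iota(Q)}\ge0$$

for every distribution $R$. This proves (b). ■

PROOF OF LEMMA 17. — Call a point *correct* if its current mass equals its mass under $\nu_s$. A step makes a point correct if it is the only point of the support in its cell. A step does not change a cell whose points are all correct.

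*Steps 1–4.* The points of $S\cup\{0\}$ keep positive mass, because $u_1,u_2,u_3,v\in S$. A point $y\notin S$ can survive only if $y+u_2$, $y+u_3$ and $y+v$ lie in $S$. Two points of $S$ that differ by $u_2+u_3$ must lie in the span of $u_1,u_2,u_3$. Thus $y$ is $0$ or $u_1+u_2+u_3$, and the condition $y+v\in S$ excludes the latter. The support is now $S\cup\{0\}$, and we restrict all cells to it.

*Steps 5 and 6.* In step 5 the only cells with more than one point are $\{0,q_1\}$ and $\{u_1,q_1+u_1\}$. All other points become correct. In step 6 the only such cells are $\{0,d\}$ and $\{v,d+v\}$, and both points of the latter are already correct. Afterwards every point is correct except $0$ and $d$. Their masses are $\varepsilon>0$ and $\delta-\varepsilon>0$.

Steps 7–10 never join a point of $T=\{0,d,a_i,b_i,z_i,q_i: i=1,2\}$ to a point outside $T$. The points outside $T$ therefore remain correct. We list the cells in $T$ that have more than one point.

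*Step 7.* The cell is $\{0,a_1,a_2,b_1,b_2\}$. Each $a_i$ and $b_i$ gets mass $\lambda=4/(4+\varepsilon)$.

*Step 8.* The cells are $\{0,d\}$, $\{a_i,q_i\}$ and $\{b_i,z_i\}$. The masses of $a_i$ and $b_i$ become

$$\frac{\lambda(1+s_i)}{\lambda+s_i}=1-\frac\varepsilon4\,\frac{s_i}{1+s_i}+O(\varepsilon^2),\qquad\frac{2\lambda}{\lambda+1}=1-\frac\varepsilon8+O(\varepsilon^2).$$

*Step 9.* The cells are $\{0,d\}$ and $\{a_i,b_i\}$, so $q_i$ and $z_i$ are correct again. The masses of $a_i$ and $b_i$ become $1-\varepsilon f_i+O(\varepsilon^2)$ and $1+\varepsilon f_i+O(\varepsilon^2)$, where

$$f_i=\frac18\Big(\frac{s_i}{1+s_i}-\frac12\Big)=\frac{s_i-1}{16(1+s_i)}.$$

*Step 10.* The cells are $\{0,d\}$, $\{a_2,q_1\}$ and $\{b_1,q_2\}$. The masses of $q_1$ and $q_2$ become

$$s_1+\varepsilon\,\frac{s_1f_2}{1+s_1}+O(\varepsilon^2),\qquad s_2-\varepsilon\,\frac{s_2f_1}{1+s_2}+O(\varepsilon^2).$$

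*Step 11.* One cell consists of $0$ and the six points in the first row of Table 1. These six points get equal masses $1-O(\varepsilon)$. The cell $\{v,v+u_1\}$ is unchanged. Each cell $\{q_i,q_i+u_1\}$ is rescaled to mass $3$, which multiplies the first-order change at $q_i$ by $1-s_i/3$. All remaining points become correct.

Every observed pair other than the two pairs $\{q_i,q_i+u_1\}$ is now split equally. Hence $\widetilde R=\nu_{s'}$ with $s_i'=R(q_i)$, and the stated expansion follows. The mass of $0$ does not increase in steps 7–11. All denominators in the expansions are bounded below by an absolute constant, so the error terms are uniform. ■

PROOF OF THEOREM 18. — Use Definition 16 with a small rational $\delta$, chosen below independently of the schedule. Since [1] fails, all $L_t$ are finite. Number the cycles of the whole run consecutively, and let $\varepsilon_n$ be the value of $\varepsilon$ in cycle $n$. Put $n_t=L_1+\dots+L_t$. By Lemma 17 and induction, $\widetilde Q_t=\nu_{s(t)}$, where $s(0)=(\frac32,\frac32)$ and

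$$s(t)=s(t-1)+\varepsilon_{n_t}U(s(t-1))+O(\varepsilon_{n_t}^2). \qquad [6]$$

We first estimate $\varepsilon_n$. Suppose that the cell of $0$ in some step is $\{0\}\cup B$ and that all points of $B$ are correct. Then the step adds exactly $1/\nu_s(B)$ to the reciprocal mass of $0$. Thus steps 6, 7, 8 and 11 add $1/\delta$, $1/4$, $1/\delta$ and $1/6$, respectively. Steps 9 and 10 add nothing, since $\{0,d\}$ is already fitted. As $\varepsilon_n<\delta\le1$, the reciprocal mass at the end of cycle $n$ is at most $3/\varepsilon_n$.

By Lemma 17, cycle $n+1$ starts within $O(\varepsilon_n)$ of its target, whether or not the target has been updated. A step at most doubles the $\ell^1$ distance to the target. Suppose that this target has $s_1\ge\frac14$. Then in steps 1–5 the cell of $0$ has target mass at least $\frac14$, so each of these steps multiplies the reciprocal mass of $0$ by $1+O(\varepsilon_n)$. Altogether,

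$$\frac1{\varepsilon_{n+1}}-\frac1{\varepsilon_n}=\frac2\delta+O(1)\in\Big[\frac1\delta,\frac3\delta\Big] \qquad [7]$$

if $\delta$ is smaller than an absolute constant.

Next we show that $s(t)$ stays in the compact set

$$A=\{s\in(0,3)^2:\ 11\le H(s)\le12\}.$$

We have $H(s(0))=729/64\approx11.39$. Since $s_2(3-s_2)^2\le4$, every point of $A$ has $s_1\ge11/36>\frac14$. The identity

$$\partial_i\log H=\frac{3(1-s_i)}{s_i(3-s_i)}$$

shows that $\nabla H\cdot U=0$. By [6], iteration $t$ therefore changes $H$ by $O(\varepsilon_{n_t}^2)$.

Suppose that $s(0),\dots,s(t-1)\in A$. Then [7] and $\varepsilon_1<\delta$ give $\varepsilon_n\le\delta/n$ for $n\le n_t$. Consequently

$$|H(s(t))-H(s(0))|\le C\delta^2\sum_nn^{-2}<\tfrac13$$

for small $\delta$, and so $s(t)\in A$. This completes the induction. The same estimate shows that $H(s(t))$ converges to some $H_\infty\in[11,12]$.

The set $A$ does not contain $(1,1)$, where $H=16$. On $A$,

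$$(s_1-1)U_2-(s_2-1)U_1=-\frac{s_2(3-s_2)(s_1-1)^2+s_1(3-s_1)(s_2-1)^2}{48(1+s_1)(1+s_2)}\le-c .$$

By [6], for large $t$ the polar angle of $s(t)$ about $(1,1)$ decreases by an amount between $c\,\varepsilon_{n_t}$ and $C\varepsilon_{n_t}$. By [7], $\varepsilon_n\ge c/n$. Since $n_t\le tL_t$ and [1] fails, $\sum_t\varepsilon_{n_t}=\infty$. The angle therefore tends to $-\infty$, with increments tending to zero.

The function $\log H$ is strictly concave on $(0,3)^2$, has its maximum at $(1,1)$, and tends to $-\infty$ at the boundary. Hence $\Gamma=\{s\in(0,3)^2:H(s)=H_\infty\}$ is a simple closed curve that meets every ray from $(1,1)$ once. It is exactly the set of limit points of $s(t)$.

By Lemma 17, $|Q_t-\nu_{s(t)}|\to0$. The limit points of $Q_t$ are thus the distributions $\nu_s$ with $s\in\Gamma$. For each of them $g_{\nu_s}$ equals $1$ on $S$ and $0$ elsewhere.

Finally, the subspaces in Table 2 span $G$, and their dimensions sum to $24$. Lemma 15 transfers the example to 25 binary variables with equal weights, and shows that all its limit points are global minimizers. ■
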